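\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Cov}{\mathrm{Cov}_m}
\newcommand{\Var}{\mathrm{Var}_m}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\title{A Short Proof of the Error Bounds for the Multiscale Estimator
of Integrated Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the error bounds of Sykulski, Olhede
and Pavliotis for their multiscale estimator of integrated volatility. In a
suitable parameter the Whittle likelihood equation is an exact regression
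identity for the estimation error. This identity and Burkholder's inequality
yield a mean square error of order $\Delta t^{1/2}$. No information matrix or
central limit theorem is needed, and the parameters are not confined to a
compact set. The argument also shows that the original statements need
correcting: they omit a boundary term, and they treat the integrated volatility
as non-random. We identify the limit of the estimator and prove the claimed
rates about it. The original conclusions follow when the boundary term vanishes,
and otherwise after an explicit subtraction.
\end{abstract}

\section{Introduction}

When a diffusion is sampled very frequently, the observed increments consist
mostly of observation error. In finance this error is called microstructure
noise, and it makes the sum of squared increments useless as an estimator of
the integrated volatility. Consistent estimators can be built by subsampling
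\cite{ZMA} or by weighting sample autocovariances \cite{BHLS}. With $N$
observations the best possible rate is $N^{-1/4}$ \cite{GJ}.

Sykulski, Olhede and Pavliotis \cite{SOP} proposed to shrink the periodogram of
the increments at each frequency, by a \emph{multiscale ratio} fitted with the
Whittle likelihood. Their Theorem~1 states that the fitted ratio has relative
error $\cO(\Delta t^{1/4})$, where $\Delta t$ is the sampling period. Their
main result, Theorem~2, states that the resulting estimator has bias
$\cO(\Delta t^{1/4})$ and variance $\cO(\Delta t^{1/2})$. Their argument expands
the two score functions, computes the covariances of the periodogram and the
Fisher information, appeals to asymptotic normality, and then expands the
estimator. It leaves out the consistency of the maximiser and the passage from
convergence in law to moments.

The closest rigorous results that we know concern other likelihoods. Xiu
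\cite{Xiu} proved consistency and a stable central limit theorem for the time
domain Gaussian quasi-likelihood estimator; see also \cite{CP,DX}. Ogihara
\cite{Ogi} obtained convergence of moments for a blockwise quasi-likelihood in
parametric models, using polynomial large deviation inequalities, a bounded
parameter set and noise moments of all orders. Dicker and Erdogdu \cite{DE}
treated two variance components with sub-Gaussian data. They eliminate the
scale parameter, following Hartley and Rao \cite{HR}, and control quadratic
forms uniformly in the remaining parameter by chaining. We share this general
plan, but use none of these results.

We consider the model of \cite{SOP}, with $T$ fixed and $N$ even:
\[
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad Y_j=X_{j\Delta t}+\eps_j,\qquad
j=0,\dots,N,\quad \Delta t=T/N .
\]
The quantity to be estimated is $Q=\langle X,X\rangle_T=\int_0^T\sigma_t^2\,dt$.
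The coefficients are progressively measurable and may depend on the Brownian
motion $B$. The noise is independent of $(X,\mu,\sigma,B)$ and has a fixed
marginal law, with mean zero and variance $\sigma_\eps^2>0$. We call it
\emph{ordinary} if $\eps_0,\dots,\eps_N$ are independent, and \emph{periodic}
if $\eps_1,\dots,\eps_N$ are independent and $\eps_0=\eps_N$. The first is the
model stated in \cite{SOP}. The second is the model in which the formula for
the noise spectrum used there is exact. We treat both, under the following
conditions for some $p\ge2$, where $\|\cdot\|_r$ is the $L^r$ norm.
\begin{itemize}
\item[(A)] $\|\mu_t\|_{2p}$ and $\|\sigma_t\|_{2p}$ are bounded on $[0,T]$,
$\|\eps_1\|_{2p}<\infty$, and $Q>0$ almost surely.
\item[(B)] $\|Q^{-1/2}\|_q<\infty$, where $1/p+1/q=1/2$.
\end{itemize}
The proofs in \cite{SOP} handle $Q$ as a positive constant, and we shall see
that the variance claim cannot hold otherwise. In that case (B) is automatic
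with $p=2$, so that only fourth moments are assumed. Larger values of $p$
extend the result to models such as Heston's.

The idea of the proof is as follows. Up to a remainder, the shrunken periodogram
is an affine function of a certain weight, with a slope that measures the error
in the signal to noise ratio. The likelihood equation says that the shrunken
periodogram is uncorrelated with the same weight. The error is therefore
\emph{equal} to a regression coefficient of the remainder, and it suffices to
bound weighted sums of that remainder.

Section~\ref{sec:est} derives this identity and states the results.
Section~\ref{sec:ex} checks the hypotheses in examples, and
Section~\ref{sec:con} concludes. The moment estimates are in the appendices.
Throughout, $N$ is sufficiently large and $C$ denotes a non-random constant
that does not depend on $N$.

\section{Estimation Methods}\label{sec:est}

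\subsection{Fourier Domain Properties}

For $0\le k<N$ put $\theta_k=\pi k/N$, $\omega_k=e^{-2i\theta_k}$ and
\[
x_k=N|1-\omega_k|^2=4N\sin^2\theta_k,\qquad
P_k=\Big|\sum_{j=1}^N(Y_j-Y_{j-1})\omega_k^j\Big|^2 .
\]
Thus $P_k/N$ is the periodogram of the increments. Summation by parts gives
\begin{equation}\label{e:dft}
P_k=\big|A_k+\sqrt N(1-\omega_k)Z_k\big|^2,
\end{equation}
where
\[
A_k=\sum_{j=1}^N(X_{j\Delta t}-X_{(j-1)\Delta t})\omega_k^j+H_k,\qquad
Z_k=N^{-1/2}\sum_{j\in J}\eps_j\omega_k^j .
\]
For periodic noise $J=\{1,\dots,N\}$ and $H_k=0$. For ordinary noise
$J=\{1,\dots,N-1\}$ and
\[
H_k=\eps_N-\eps_0\omega_k,\qquad
|H_k|^2=(\eps_N-\eps_0)^2+\eps_0\eps_Nx_k/N .
\]
In both cases $(A_k)$ is independent of $(Z_k)$. The term $H_k$ is missing from
\cite{SOP}, and it has the same order as the transform of the signal. The flat
part of the spectrum is therefore
\[
V=Q+\eta^2,\qquad \eta=\eps_N-\eps_0 .
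\]
We centre the noise part at its sample level. Let
$s^2=N^{-1}\sum_{j\in J}\eps_j^2$, $b_0=\max(s^2,\sigma_\eps^2/2)$ and
$\beta=b_0+V/(4N)$, and define the remainder $R_k$ by
\begin{equation}\label{e:R}
P_k=V+b_0x_k+R_k=V\cos^2\theta_k+\beta x_k+R_k .
\end{equation}

\subsection{Multiscale Modelling}

Let $m=N/2-1$. A bar denotes the average over $1\le k\le m$, and $\Cov$ and
$\Var$ denote the corresponding empirical covariance and variance. We recall
the estimator of \cite{SOP}, writing $v$ for the parameter called
$N\overline\sigma_X^2$ there and $b$ for the noise parameter.

\begin{definition}{(The Multiscale Estimator)}\\
Let $(\widehat v,\widehat b)$ be any measurable maximiser of
\[
l(v,b)=-\sum_{k=1}^m\Big\{\log(v+bx_k)+\frac{P_k}{v+bx_k}\Big\}
\]
over $v,b\ge0$, not both zero. With $\widehat L_0=1$, the estimated ratio and
the multiscale estimator are
\[
\widehat L_k=\frac{\widehat v}{\widehat v+\widehat bx_k},\qquad
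\widehat Q=\widehat{\langle X,X\rangle}_T^{(m_1)}
=\frac1N\sum_{k=0}^{N-1}\widehat L_kP_k .
\]
If $P_1=\dots=P_m=0$ there is no maximiser, and we take
$(\widehat v,\widehat b)=(0,1)$.
\end{definition}

Put $\lambda=b+v/(4N)$ and $\rho=v/\lambda\in[0,4N]$. Then
$v+bx_k=\lambda d_k$, where $d_k(\rho)=\rho\cos^2\theta_k+x_k$. The ratio and
the weight mentioned in the introduction are
\[
L_k(\rho)=\rho/d_k,\qquad z_k(\rho)=L_k\cos^2\theta_k .
\]
Both lie in $[0,1]$, and
\begin{equation}\label{e:rules}
L_kx_k=\rho(1-z_k),\qquad \rho\,\partial_\rho\log d_k=z_k,\qquad
\rho\,\partial_\rho L_k=(1-z_k)L_k .
\end{equation}
For fixed $\rho$ the best $\lambda$ is $\Lambda(\rho)=\overline{P/d}$. Hence
$\widehat\rho$ minimises the continuous function
$\Phi=\log\Lambda+\overline{\log d}$ on $[0,4N]$, and
\begin{equation}\label{e:profile}
\widehat v=\overline{L(\widehat\rho)P},\qquad
\rho\,\Phi'(\rho)=-\Cov(z,LP)\big/\,\overline{LP}.
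\end{equation}
Multiplying \eqref{e:R} by $L_k$ gives the identity on which the proof rests:
\begin{equation}\label{e:key}
L_kP_k=Vz_k+\beta\rho(1-z_k)+L_kR_k .
\end{equation}
With $h=\sqrt{\rho/(4N)}\le1$, we measure the remainder and the estimation
error by
\begin{gather*}
F(\rho)=h^{-1}\,\overline{zLR},\qquad G(\rho)=\overline{LR},\qquad
\cE=|F|+|G|,\\
D=|\widehat v-V|+|\beta\widehat\rho-V| .
\end{gather*}

\begin{lemma}{(Pathwise Error Bounds)}\label{l:path}\\
There is an absolute constant $C_0\ge1$ such that, for every sample:
\begin{itemize}
\item[(i)] if $\widehat\rho\ge N^{-1/2}$, then $D\le C_0\,\cE(\widehat\rho)$;
\item[(ii)] if $N^{-1/2}\le\rho\le1$ and $\widehat\rho\le\rho/2$, then
$V+\widehat v\le C_0\{\beta\rho+\cE(\rho)\}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We first show that
\begin{equation}\label{e:z}
\overline z\le2h\quad(\rho>0),\qquad \Var(z)\ge h/C\quad(\rho\ge N^{-1/2}).
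\end{equation}
We have $z_k=(1+h^{-2}\tan^2\theta_k)^{-1}$. Since $\tan\theta\ge\theta$,
comparison with an integral gives $\sum_kz_k\le Nh/2$, and the first bound
follows. For the second, note that $Nh\ge N^{1/4}/2$ is large. A proportion at
least $h/C$ of the indices then have $\theta_k\le h/4$, and so $z_k\ge4/5$. At
least a third have $\theta_k\ge1$, and so $z_k\le1/2$. Now use
$\Var(z)=(2m^2)^{-1}\sum_{k,l}(z_k-z_l)^2$.

(i) If $\widehat\rho<4N$, then $\Cov(z,LP)=0$ at $\widehat\rho$. By
\eqref{e:key} this says that
\begin{equation}\label{e:reg}
(\beta\widehat\rho-V)\,\Var(z)=\Cov(z,LR)=hF-\overline z\,G .
\end{equation}
If $\widehat\rho=4N$, then $\Phi'(\widehat\rho)\le0$. The first equality becomes
$\le$, and its left side is non-negative. In both cases \eqref{e:z} gives
$|\beta\widehat\rho-V|\le C\cE(\widehat\rho)$. Averaging \eqref{e:key} gives
$\widehat v-V=(\beta\widehat\rho-V)(1-\overline z)+G$, which proves (i).

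(ii) The function $\Lambda$ is decreasing and convex, so
$\Lambda(\widehat\rho)\ge\Lambda(\rho)+\frac12\rho|\Lambda'(\rho)|$. Together
with $\Phi(\widehat\rho)\le\Phi(\rho)$, \eqref{e:rules} and \eqref{e:z}, this
gives, at the point $\rho$,
\[
1+\frac{\overline{zLP}}{2\,\overline{LP}}
\le\frac{\Lambda(\widehat\rho)}{\Lambda(\rho)}
\le\exp\int_0^\rho\overline z(u)\,\frac{du}u\le e^{4h}\le1+8h .
\]
Thus $\overline{zLP}\le16h\,\overline{LP}$, which also holds if
$P_1=\dots=P_m=0$. By \eqref{e:key} and \eqref{e:z},
\[
\overline{zLP}\ge h(V/C-|F|),\qquad
\overline{LP}\le N^{-1/2}V+\beta\rho+|G| .
\]
For large $N$ these three inequalities give $V\le C\{\beta\rho+\cE(\rho)\}$.
Finally $\widehat v\le\overline{L(\rho)P}$, since $L_k$ increases with $\rho$.
\end{IEEEproof}

\subsection{Estimation of the Multiscale Ratio and the Integrated Volatility}

\begin{theorem}{(Accuracy of the Estimated Ratio)}\label{t:ratio}\\
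Assume (A), and let $L_k^\circ=V/(V+\sigma_\eps^2x_k)$. Then $\widehat v-V$ and
$\widehat b-\sigma_\eps^2$ are $\cO_P(\Delta t^{1/4})$, and
\[
\max_{0\le k<N}\big|\widehat L_k/L_k^\circ-1\big|=\cO_P(\Delta t^{1/4}).
\]
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{a:ratio}.
\end{IEEEproof}

\begin{theorem}{(Accuracy of the Multiscale Estimator)}\label{t:main}\\
Assume (A) and (B). Then
\[
\E\big\{(\widehat Q-\langle X,X\rangle_T-\eta^2)^2\big\}=\cO(\Delta t^{1/2}),
\]
and the same holds for $\widehat v$. In particular, for periodic noise,
\begin{equation}\label{e:claims}
\E\{\widehat Q\}=\int_0^T\E\{\sigma_t^2\}\,dt+\cO(\Delta t^{1/4}),\qquad
\var\{\widehat Q-\langle X,X\rangle_T\}=\cO(\Delta t^{1/2}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{a:main}.
\end{IEEEproof}

For periodic noise and constant $Q$, the setting in which \cite{SOP} calculates,
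these are Theorems~1 and~2 of that paper. (The sum displayed in its variance
formula is $Q^2/N$ to leading order, and is absorbed by the
$\cO(\Delta t^{1/2})$ beside it.) Theorem~\ref{t:main} also shows that the two
changes to the statement are forced. For ordinary noise the bias of $\widehat Q$
tends to $\E\{\eta^2\}=2\sigma_\eps^2$. For either kind of noise
$\var\{\widehat Q\}$ tends to $\var\{Q\}+\var\{\eta^2\}$, so for random $Q$ the
variance bound must refer to the estimation error.

\subsection{Removal of the End Effect}

Realised kernels suffer from a similar end effect, which Barndorff-Nielsen,
Hansen, Lunde and Shephard \cite{BHLS} remove by averaging near the endpoints.
Their device can be adapted here. With $n=\lceil\sqrt N\rceil$ let
\[
\widehat\eta=\frac1n\sum_{j=1}^n\{(Y_N-Y_{N-j})+(Y_j-Y_0)\}.
\]

\begin{corollary}{(The Corrected Estimator)}\\
For ordinary noise, under (A) and (B), both statements in \eqref{e:claims} hold
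with $\widehat Q-\widehat\eta^2$ in place of $\widehat Q$. Under (A), the ratio
formed from $(\widehat v-\widehat\eta^2,\widehat b)$ estimates
$Q/(Q+\sigma_\eps^2x_k)$ with relative error $\cO_P(\Delta t^{1/4})$, uniformly
in $k$.
\end{corollary}
\begin{IEEEproof}
The difference $\widehat\eta-\eta$ consists of two averages of $n$ independent
errors and two averages of increments of $X$ over times at most $n\Delta t$. By
Burkholder's inequality \eqref{e:burk},
$\|\widehat\eta-\eta\|_4\le C\{n^{-1/2}+(n/N)^{1/2}\}\le CN^{-1/4}$. Hence
$\|\widehat\eta^2-\eta^2\|_2\le CN^{-1/4}$, and the two theorems apply.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{The Heston Model}
Here $\sigma_t^2=\nu_t$ solves
$d\nu_t=\kappa(\nu_\infty-\nu_t)\,dt+\gamma\nu_t^{1/2}dW_t$, with positive
parameters and a fixed $\nu_0>0$, and $\mu_t$ is affine in $\nu_t$. All moments
of $\nu_t$ are bounded on $[0,T]$. The bond price formula of \cite{CIR} gives
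\[
\E\{e^{-uQ}\}\le\exp\Big\{-\frac{2u\nu_0}{\kappa+g\coth(gT/2)}\Big\},\qquad
g=\sqrt{\kappa^2+2\gamma^2u}.
\]
This is at most $e^{-\sqrt u/C}$ for $u\ge1$, so $1/Q$ has moments of all
orders. Thus (A) and (B) hold whenever the noise has a moment of some order
greater than four, for any correlation between $B$ and $W$.

\subsection{Constant Volatility}
For the Brownian and Ornstein--Uhlenbeck examples of \cite{SOP}, $Q$ is a
positive constant and we may take $p=2$. At the noise level simulated there, the
limiting bias is $2\sigma_\eps^2=5\times10^{-7}$. This is about a ninth of the
reported root mean square error, so the end effect matters little at that sample
size.

\section{Conclusions}\label{sec:con}

The error bounds for the multiscale estimator follow from the regression
identity \eqref{e:reg}, one comparison of likelihood values, and moment bounds
for quadratic forms. The proof applies to the global maximiser and uses no
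smoothness of the volatility. We have not considered the limit distribution or
correlated noise, which \cite{SOP} discusses outside its two theorems. Nor have
we determined how far (B) can be weakened when $Q$ is random.

\appendices

\section{Proof of Theorem \ref{t:ratio}}\label{a:ratio}

We use the Burkholder--Davis--Gundy inequalities \cite{Bur,KS} in the following
form. For $r\ge2$, martingale differences $\xi_j$ and any interval
$I\subset[0,T]$,
\begin{equation}\label{e:burk}
\Big\|\sum_j\xi_j\Big\|_r^2\le C_r\sum_j\|\xi_j\|_r^2,\qquad
\Big\|\int_I\sigma_t\,dB_t\Big\|_r^2\le C_r\int_I\|\sigma_t\|_r^2\,dt .
\end{equation}
Below, $\bc=(c_k)$ is a non-random vector indexed by a subset of
$\{0,\dots,N-1\}$, and $|\bc|$ is its Euclidean norm.

\begin{lemma}{(Weighted Fourier Sums)}\label{l:sums}\\
Let $r\ge2$, let $\xi_1,\dots,\xi_N$ be real martingale differences with
$\|\xi_j\|_{2r}\le CN^{-1/2}$, and put $S_k=\sum_j\xi_j\omega_k^j$. For complex
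$\bc$ we have $\|\sum_kc_kS_k\|_{2r}\le C|\bc|$. For real $\bc$, the variable
\[
U=\sum_kc_k\Big(|S_k|^2-\sum_j\xi_j^2\Big)
\]
satisfies $\|U\|_r\le C|\bc|$. If the $\xi_j$ are independent, then also
$\|U\|_{2r}\le C|\bc|$.
\end{lemma}
\begin{IEEEproof}
Parseval's identity $\sum_{j=1}^N|\sum_kc_k\omega_k^j|^2=N|\bc|^2$ and
\eqref{e:burk} give the first claim. The even, $N$-periodic sequence
$a_j=\re\sum_kc_k\omega_k^j$ has $\sum_{j=1}^Na_j^2\le N|\bc|^2$, and
\begin{equation}\label{e:U}
U=2\sum_j\xi_j\sum_{l<j}a_{j-l}\,\xi_l .
\end{equation}
By \eqref{e:burk} each inner sum has $L^{2r}$ norm at most $C|\bc|$. The terms
of the outer sum are thus martingale differences of norm at most
$CN^{-1/2}|\bc|$ in $L^r$, and in $L^{2r}$ under independence. Apply
\eqref{e:burk} again.
\end{IEEEproof}

\subsection{The Remainder}
By \eqref{e:dft} and \eqref{e:R}, $R=R^{(0)}+R^{(1)}+R^{(2)}$, where
\begin{align*}
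R_k^{(0)}&=|A_k|^2-Q-|H_k|^2,\\
R_k^{(1)}&=2\sqrt N\,\re\{A_k^*(1-\omega_k)Z_k\}+\chi x_k/N,\\
R_k^{(2)}&=x_k(|Z_k|^2-s^2).
\end{align*}
Here $\chi=\eps_0\eps_N+N(s^2-b_0)$, with the first term omitted for periodic
noise. Put $p_0=p$ and $p_1=p_2=2p$. We claim that, for real $\bc$,
\begin{equation}\label{e:three}
\Big\|\sum_kc_kR_k^{(\alpha)}\Big\|_{p_\alpha}^2\le C\sum_kc_k^2x_k^\alpha,
\qquad\alpha=0,1,2.
\end{equation}

For $\alpha=0$, write $A_k=M_k+K_k+H_k$, where $M_k$ is the transform of the
increments $\xi_j=\int_{(j-1)\Delta t}^{j\Delta t}\sigma_t\,dB_t$ and $K_k$ is
that of the drift increments. All three terms are bounded in $L^{2p}$, and
\[
R_k^{(0)}=\Big(|M_k|^2-\sum_j\xi_j^2\Big)+2\,\re\{H_k^*M_k\}
+\Big(\sum_j\xi_j^2-Q\Big)+\re\{K_k^*(2A_k-K_k)\}.
\]
Lemma~\ref{l:sums} handles the first term, and also the second after
conditioning on $(\eps_0,\eps_N)$. The third is a sum of $N$ martingale
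differences of $L^p$ norm at most $C/N$. Its norm is therefore at most
$CN^{-1/2}$, while $|\sum_kc_k|\le N^{1/2}|\bc|$. For the fourth, Parseval's
identity gives $\sum_k|K_k|^2\le T\int_0^T\mu_t^2\,dt$. Its contribution is thus
at most
\[
\Big(T\int_0^T\mu_t^2\,dt\Big)^{1/2}\Big(\sum_kc_k^2|2A_k-K_k|^2\Big)^{1/2},
\]
and by Minkowski's inequality the two factors have $L^{2p}$ norms at most $C$
and $C|\bc|$.

For $\alpha=2$, apply Lemma~\ref{l:sums} to $\xi_j=N^{-1/2}\eps_j1_{\{j\in J\}}$.

For $\alpha=1$, the first term is bounded by conditioning on $(A_k)$, applying
Lemma~\ref{l:sums} to the same $\xi_j$, and using
$\|\sum_kc_k^2x_k|A_k|^2\|_p\le C\sum_kc_k^2x_k$. For the second term,
$(\sum_kc_kx_k/N)^2\le4\sum_kc_k^2x_k$, so we only need $\|\chi\|_{2p}\le C$.
For $\eps_0\eps_N$ this follows from independence. Also
$|s^2-b_0|\le\sigma_\eps^21_{\{s^2<\sigma_\eps^2/2\}}$, and this event has
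probability at most $Ce^{-N/C}$ by the exponential Markov inequality, because
$\E\{e^{-u\eps_1^2}\}\le e^{-3u\sigma_\eps^2/4}$ for small $u>0$. This proves
\eqref{e:three}.

\subsection{Uniformity in $\rho$}
Define $F_\alpha$, $G_\alpha$ and $\cE_\alpha$ with $R^{(\alpha)}$ in place of
$R$, and let $\phi$ be $F_\alpha$ or $G_\alpha$. By \eqref{e:rules}, applying
$\rho\,\partial_\rho$ multiplies the $k$th term of $F_\alpha$ by $3/2-2z_k$, and
that of $G_\alpha$ by $1-z_k$. Since $\overline{z^2}\le2h$ and $h\le1$, both
$\phi(\rho)$ and $\rho\phi'(\rho)$ have the form
\begin{equation}\label{e:w}
\sum_{k=1}^mw_kL_kR_k^{(\alpha)},\qquad
\sum_kw_k^2\le\frac C{Nh}\le C(N\rho)^{-1/2},
\end{equation}
with non-random $w_k$. As $L_k^2x_k^\alpha\le\rho^\alpha$, \eqref{e:three} bounds
their $L^{p_\alpha}$ norms by $C\rho^{\alpha/2}(N\rho)^{-1/4}$.

Let $\psi_\alpha(\rho)=\max(\rho^{\alpha/2},\rho^{-1/2})$, which does not
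decrease as $\rho$ moves away from $1$. Integrating $\phi'$ from $1$ to $\rho$
gives, for all $0<\rho\le4N$,
\begin{equation}\label{e:unif}
\cE_\alpha(\rho)\le\psi_\alpha(\rho)\,\Xi_\alpha,\qquad
\Xi_\alpha=\sum_{\phi=F_\alpha,G_\alpha}
\Big\{|\phi(1)|+\int_0^{4N}\frac{|\phi'(u)|}{\psi_\alpha(u)}\,du\Big\}.
\end{equation}
By Minkowski's inequality,
\begin{equation}\label{e:Xi}
\|\Xi_\alpha\|_{p_\alpha}\le CN^{-1/4}
\Big\{1+\int_0^1u^{-3/4}du+\int_1^\infty u^{-5/4}du\Big\}\le CN^{-1/4}.
\end{equation}

\subsection{The Estimation Error}
Put $\Xi=\Xi_0+\Xi_1+\Xi_2$, $\delta=\sigma_\eps^2/(16C_0)$ and
$\Gamma=\sup_{1\le\rho\le4N}(\cE_2(\rho)-2\delta\rho)_+$. We show that, for
every sample,
\begin{equation}\label{e:master}
D\le C\Big\{\big(1+\sqrt{b_0/Q}\big)\Xi+\beta N^{-1/2}
+V^{1/2}\Xi_1+\Xi_1^2+V\Xi_2+\Gamma\Big\}.
\end{equation}

Suppose that $\widehat\rho\ge1$. Lemma~\ref{l:path}(i) and \eqref{e:unif} give
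\[
D\le C_0\big\{\Xi_0+\widehat\rho^{\,1/2}\Xi_1
+\widehat\rho\min(\Xi_2,2\delta)+\Gamma\big\}.
\]
Insert $\widehat\rho\le(V+D)/\beta\le2(V+D)/\sigma_\eps^2$. The terms on the
right that contain $D$ total at most $CD^{1/2}\Xi_1+D/4\le C\Xi_1^2+D/2$, and
\eqref{e:master} follows.

Suppose that $\widehat\rho<1$, and let
$\tau=\max\{2N^{-1/2},\min(1,V/(2C_0\beta))\}$. If $\widehat\rho\ge\tau/2$, then
Lemma~\ref{l:path}(i) gives $D\le C\tau^{-1/2}\Xi$. Otherwise
Lemma~\ref{l:path}(ii) applies with $\rho=\tau$. Since
$C_0\beta\tau\le V/2+2C_0\beta N^{-1/2}$, it shows that $V$, $\widehat v$ and
$\beta\tau$, and hence $D$, are at most $C(\beta N^{-1/2}+\tau^{-1/2}\Xi)$. In
both cases \eqref{e:master} follows from $\tau^{-1}\le C(1+b_0/Q)$.

Now $\Gamma=0$ on the event $\Xi_2\le2\delta$, whose probability tends to one.
Also $V=\cO_P(1)$, and $\beta=\sigma_\eps^2+\cO_P(N^{-1/2})$ by Chebyshev's
inequality. So \eqref{e:Xi} and \eqref{e:master} give $D=\cO_P(N^{-1/4})$. As
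$V\ge Q>0$, both $\widehat v/V$ and $\beta\widehat\rho/V$ are
$1+\cO_P(N^{-1/4})$. The same is then true of $\widehat b/\sigma_\eps^2$, since
$\widehat b=\widehat v/\widehat\rho-\widehat v/(4N)$. The numerator and
denominator of $\widehat L_k$ therefore have relative error $\cO_P(N^{-1/4})$,
uniformly in $k$. This proves Theorem~\ref{t:ratio}.

\section{Proof of Theorem \ref{t:main}}\label{a:main}

We take $L^2$ norms in \eqref{e:master}. Only $\Gamma$ needs a new estimate. For
noise with a sixth moment, the next lemma is immediate from Lemma~\ref{l:sums},
since $(|U|-\delta)_+^2\le\delta^{-4}U^6$. To manage with a fourth moment we use
Lindeberg's replacement argument, as applied to multilinear forms in
\cite{Rot,MOO}.

\begin{lemma}{(Large Values of the Noise Term)}\label{l:tail}\\
For real $\bc$, the variable $U=\sum_kc_k(|Z_k|^2-s^2)$ satisfies
$\E\{(|U|-\delta)_+^2\}\le C(|\bc|^6+|\bc|^4/N)$.
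\end{lemma}
\begin{IEEEproof}
The function $f(u)=(|u|-\delta/2)_+^4$ has a Lipschitz third derivative, and
satisfies $(|u|-\delta)_+^2\le Cf(u)$ and $f(u)\le Cu^6$. The centred law on the
two roots of $y^2-y\,\E\{\eps_1^3\}/\sigma_\eps^2-\sigma_\eps^2$ has the same
first three moments as $\eps_1$. Replace the $\eps_j$, $j\in J$, one at a time
by independent variables with this law. By \eqref{e:U}, at each step $U$ is
affine in the variable being replaced. The intercept and slope are independent
of that variable, and by \eqref{e:burk} the slope has $L^4$ norm at most
$CN^{-1/2}|\bc|$. Taylor's formula about the intercept shows that each step
changes $\E\{f(U)\}$ by at most $C|\bc|^4/N^2$. After the last step the variables
are bounded, so $\E\{f(U)\}\le C\,\E\{U^6\}\le C|\bc|^6$ by Lemma~\ref{l:sums}.
\end{IEEEproof}

Integrating from $1$ to $\rho$ as before,
\[
\Gamma\le\sum_{\phi=F_2,G_2}
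\Big\{(|\phi(1)|-\delta)_++\int_1^{4N}(|\phi'(u)|-\delta)_+\,du\Big\}.
\]
By \eqref{e:w} and $L_k(u)x_k\le u$, Lemma~\ref{l:tail} applies to $\phi'(u)$
with $|\bc|\le C(Nu)^{-1/4}$, and to $\phi(1)$ with $|\bc|\le CN^{-1/4}$. Since
$1/N\le2(Nu)^{-1/2}$, we obtain
\[
\|\Gamma\|_2\le CN^{-3/4}+C\int_1^{4N}(Nu)^{-3/4}\,du\le CN^{-1/2}.
\]

For the other terms of \eqref{e:master}, note that $V$, $b_0$ and $\beta$ are
bounded in $L^p$, and that $(V,\Xi_0)$ is independent of $(b_0,\Xi_2)$. By
\eqref{e:Xi} and independence, $V\Xi_2$ and $b_0^{1/2}\Xi_0$ have $L^p$ norm at
most $CN^{-1/4}$. By the Cauchy--Schwarz inequality, so do $V^{1/2}\Xi_1$,
$\Xi_1^2$ and $b_0^{1/2}(\Xi_1+\Xi_2)$. H\"older's inequality and (B) take care
of the factor $Q^{-1/2}$. Hence
\begin{equation}\label{e:D}
\|\widehat v-V\|_2\le\|D\|_2\le CN^{-1/4}.
\end{equation}

It remains to include the frequencies $0$ and $N/2$, which the likelihood omits.
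Put $\ell=\widehat L_{N/2}=\widehat\rho/(4N)\le1$ and $U=|Z_{N/2}|^2-s^2$. The
symmetry $k\leftrightarrow N-k$, \eqref{e:profile} and \eqref{e:dft} give
\[
0\le\widehat Q-\Big(1-\frac2N\Big)\widehat v=\frac{P_0+\ell P_{N/2}}N
\le\frac{|A_0|^2+2|A_{N/2}|^2}N+8\ell s^2+8\ell|U| .
\]
Both $\ell$ and $\ell s^2$ are at most $C\beta\widehat\rho/N\le C(V+D)/N$, so
their $L^2$ norms are at most $C/N$. Lemma~\ref{l:sums} gives $\|U\|_4\le C$,
whence $\|\ell U\|_2\le C\|\ell\|_4\le C\|\ell\|_2^{1/2}\le CN^{-1/2}$. Thus
$\|\widehat Q-\widehat v\|_2\le CN^{-1/2}$. With \eqref{e:D} this gives
$\|\widehat Q-V\|_2\le CN^{-1/4}$. For periodic noise $V=Q$, and
\eqref{e:claims} follows. This proves Theorem~\ref{t:main}.

\end{document}
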